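\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\fB}{f_{\mathrm{Bayes}}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Harmful Overfitting in Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karhadkar, Sietsema, Needell and Montufar state that, with high probability, every interpolant of noisy data whose $W^{k,p}(\R^d)$ norm is within a factor $\gamma$ of the minimum has excess risk at least $C\gamma^{-pd/(kp-d)}$, provided $d/p<k<1.5d/p$. We give a short proof based on Chebyshev's inequality, a union bound and the Sobolev inequalities on a cube. It yields this bound for every triple $(k,p,d)$ for which the statement is true, and for all triples in the range when the loss is convex. For the remaining triples, all of which have $k-d/p\ge2$, we give a nonconvex loss for which the stated power of $\gamma$ is false. Overfitting is still harmful there, and the same proof gives the optimal power.
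\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly makes poor predictions at many training inputs. It can generalize well only if these errors stay confined to a set of small volume. In fixed dimension, one expects a bound on the derivatives of the predictor to make this impossible, so that overfitting is harmful.

\citet[Theorem~3.7]{ksnm} formulate this principle in $W^{k,p}(\R^d)$ for all $p\in[1,\infty)$, general losses and general label noise. For $d/p<k<1.5d/p$, their theorem bounds the excess risk of any interpolant with norm at most $\gamma$ times the minimum from below by $C\gamma^{-pd/(kp-d)}$, where $C$ depends neither on $\gamma$ nor on the sample size. The purpose of this paper is to give a simpler proof.

\subsection*{Our contributions}

We prove Theorem~\ref{thm:main} under the assumptions of \citet{ksnm}, with an explicit sample size requirement, and without using any of their lemmas. The argument is shorter for two reasons.
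\begin{itemize}
\item We bound the minimum norm by a sum over \emph{pairs} of samples and compute its variance. This replaces the kissing number bound for nearest neighbor graphs, the stability analysis of nearest neighbor radii, the truncation, and McDiarmid's inequality.
\item We collect the error on a \emph{deterministic grid} inside the domain. No separated subset of the data is needed, a union bound replaces the second use of McDiarmid's inequality, and the extension and measure density theorems for the boundary drop out.
\end{itemize}

The original statement also needs a correction. Its proof uses the inequality
\[
|u(x_1)-u(x_0)|^p\lesssim\delta^{kp-d}\|u\|^p_{W^{k,p}(B(x_0,2\delta))},\qquad x_1\in B(x_0,\delta)
\]
\citep[Corollary~4.5]{ksnm}. This fails for every $k\ge2$: if $u$ is affine and nonconstant near $x_0$, the left side can have order $\delta^p$, while the right side is $O(\delta^{kp})$. We use a volume estimate in its place, with the following outcome.
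\begin{itemize}
\item If $k-d/p<2$, or if $k-d/p=2$ and $p=1$, we prove the theorem as stated.
\item For all other parameters, the theorem as stated is false (Proposition~\ref{prop:counter}). We prove the stated bound whenever large predictions are penalized, which covers all convex losses, and we prove a bound with the optimal power of $\gamma$ for arbitrary losses.
\end{itemize}
In particular, for fixed $\gamma$ the excess risk stays above a positive constant in the full generality originally claimed.

\medskip
\noindent\textbf{Organization:} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} states the results. Section~\ref{sec:overview} presents five lemmas, from which Section~\ref{sec:proof} deduces the theorem. The appendices contain the textbook facts we cite and all remaining proofs.

\section{Related work}\label{sec:related}

Interpolation of noisy data can be consistent in high dimension. \citet{bartlett} characterize when this happens in linear regression, and \citet{mallinar} classify overfitting as benign, tempered or catastrophic.

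In fixed dimension, \citet{rakhlin} prove that minimum-norm interpolation with the Laplace kernel is inconsistent for odd $d$. \citet{buchholz} treats kernels whose Hilbert space is $W^{k,2}$ with $d/2<k<3d/4$, and \citet{haas} extend this to overfitting estimators with norm comparable to the minimum. These results concern $p=2$ and the squared loss. The closest work is \citet{ksnm}, from which we take the setting, the statement and the use of a uniformly continuous regret function. The overall plan, to bound the minimum norm with bump functions and then accumulate error near noisy points, is theirs and goes back to \citet{rakhlin}. The latter also use Chebyshev's inequality, but apply it to the nearest neighbor radii themselves, whose covariances take much longer to estimate.

Our other tools are classical. The variance computation is that of \citet{hoeffding} for $U$-statistics. Lemma~\ref{lem:sampling} is an elementary sampling inequality of the kind used in scattered data approximation \citep{nww}, and \citet{krieg} apply such estimates locally to random points. In Lemma~\ref{lem:volume}, part (a) uses the standard approximation of a function by its heat flow \citep{taibleson}, and part (b) is close in spirit to the Gagliardo--Nirenberg step of \citet{rakhlin}.

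\section{Setup and main result}\label{sec:setup}

Let $\Omega\subset\R^d$ be bounded and open with $C^1$ boundary. The training pairs $(x_i,y_i)$, $1\le i\le n$, are independent samples from a probability measure $\mu$ on $\overline\Omega\times\R$ with input marginal $\mu_x$. The loss $\ell:\R^2\to[0,\infty)$ is continuous and vanishes exactly on the diagonal.

Fix $p\in[1,\infty)$ and an integer $k\in(d/p,1.5d/p)$, and put
\[
s=k-d/p,\qquad\text{so that}\qquad 0<s<\frac{d}{2p},\qquad \frac ds=\frac{pd}{kp-d}.
\]
We use the norm $\|f\|_{W^{k,p}}=\sum_{|\alpha|\le k}\|D^\alpha f\|_{L^p}$ and identify Sobolev functions with their continuous representatives. An \emph{interpolant} is an $f\in W^{k,p}(\R^d)$ with $f(x_i)=y_i$ for all $i$. Let $\mc M$ be the infimum of the norms of all interpolants. For $\gamma\ge1$, an interpolant of norm at most $\gamma\mc M$ is called \emph{$\gamma$-approximately norm minimizing} ($\gamma$-ANM).

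\medskip
\noindent\textbf{Notation:} Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $k,d,p,\mu,\ell$ and on the exponent $\theta$ defined below. They never depend on $n$, $\gamma$, $\epsilon$ or the sample. We write $|E|$ for Lebesgue measure. Cubes are closed and axis-parallel, and $Q=[0,1]^d$. For a cube $P=b+hQ$, its \emph{middle third} is $b+h[\frac13,\frac23]^d$, and we set
\[
f_P(z)=f(b+hz),\qquad [f]_P^p=\sum_{|\alpha|=k}\int_P|D^\alpha f|^p.
\]
A change of variables gives $[f_P]_Q=h^s[f]_P$.

\subsection{Assumptions on the loss and the data}

The following six assumptions are those of \citet{ksnm}. They are in force throughout.

\begin{assumption}[Loss growth]\label{a:growth}
For some $C_\ell,\tau_\ell>0$ and all $t,y\in\R$, we have $\ell(t,y)\le C_\ell\exp(\tau_\ell(1+|t|)(1+|y|))$.
\end{assumption}

\begin{assumption}[Conditional law]\label{a:cond}
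The law of $y$ given $x$ has a version $\nu_x$ that is weakly continuous in $x\in\overline\Omega$. We write $\mc L(t;x)=\int\ell(t,y)\,d\nu_x(y)$.
\end{assumption}

\begin{assumption}[Input density]\label{a:density}
The marginal $\mu_x$ has a density on $\overline\Omega$ with values in some interval $[c_{\mc D},C_{\mc D}]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Label tails]\label{a:tails}
For some $C_y>0$, almost surely $\P(|y|\ge t\mid x)\le2e^{-t^2/C_y^2}$ for all $t\ge0$.
\end{assumption}

\begin{assumption}[Label noise]\label{a:noise}
For some $\sigma>0$ and $\rho\in(0,1]$, almost surely $\P(\mc L(y;x)\ge\sigma+\inf_t\mc L(t;x)\mid x)\ge\rho$.
\end{assumption}

\begin{assumption}[Bayes predictor]\label{a:bayes}
Some $\fB\in W^{k,p}(\R^d)$ satisfies $\mc L(\fB(x);x)=\inf_t\mc L(t;x)$ almost surely.
\end{assumption}

Define the \emph{regret} $\mc R(t;x)=\mc L(t;x)-\mc L(\fB(x);x)$. For almost every $x$ it is nonnegative for all $t$. The \emph{excess risk} of $f$ is
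\[
\mc E(f)=\E_{(x,y)\sim\mu}\big[\ell(f(x),y)-\ell(\fB(x),y)\big]=\int\mc R(f(x);x)\,d\mu_x(x).
\]

\subsection{Main theorem}

Call $(k,p,d)$ \emph{exceptional} if $s>2$, or if $s=2$ and $p>1$. This can only occur when $d>4p$. Set
\[
\theta=\begin{cases}
s&\text{if $(k,p,d)$ is not exceptional},\\
2&\text{if }s>2,\\
\text{any fixed number in }[1,2)&\text{if $s=2$ and $p>1$}.
\end{cases}
\]
We say that \emph{large predictions are penalized} if there are $T\ge1$ and $\sigma'>0$ such that $\mc R(t;x)\ge\sigma'$ for all $|t|\ge T$ and $x\in\overline\Omega$.

\begin{theorem}\label{thm:main}
There is a constant $C>0$ with the following property. Let $\epsilon\in(0,1)$ and $n\ge4\rho^{-1}\log(\epsilon^{-1})+\epsilon^{-1}$. Then, with probability at least $1-\epsilon$, for every $\gamma\ge1$ and every $\gamma$-ANM interpolant $f$:
\begin{enumerate}
\item[(a)] if $(k,p,d)$ is not exceptional, or if large predictions are penalized, then
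\[
\mc E(f)\ge C\gamma^{-pd/(kp-d)};
\]
\item[(b)] in all cases, $\mc E(f)\ge C\gamma^{-d/\theta}$.
\end{enumerate}
\end{theorem}

Since $\rho\le1$, this covers the range $n\gtrsim\rho^{-2}\log(\epsilon^{-1})+\mathrm{Poly}(\epsilon^{-1})$ of \citet{ksnm}. For the usual regression losses there are no exceptions, and we recover their application to Gaussian noise.

\begin{corollary}\label{cor:convex}
If $\ell$ is convex in its first argument, the bound in Theorem~\ref{thm:main}(a) holds for every $k\in(d/p,1.5d/p)$. In particular, let $y=g(x)+\varsigma(x)\xi$, where $g\in W^{k,p}(\R^d)$, the function $\varsigma$ is continuous and positive on $\overline\Omega$, the input $x$ satisfies Assumption~\ref{a:density}, and $\xi$ is an independent standard Gaussian. If $n\ge16\log(\epsilon^{-1})+\epsilon^{-1}$, then with probability at least $1-\epsilon$ all $\gamma$-ANM interpolants satisfy $\|f-g\|_{L^2(\mu_x)}^2\ge C\gamma^{-pd/(kp-d)}$.
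\end{corollary}

For general losses the exceptions are unavoidable. The next result is not used in the proof of the theorem.

\begin{proposition}\label{prop:counter}
Let $(k,p,d)$ be exceptional. There are $\mu$ and $\ell$ satisfying Assumptions~\ref{a:growth}--\ref{a:bayes} such that, for every $n$ and almost every sample, there are $\gamma$-ANM interpolants $f_\gamma$, defined for all large $\gamma$, with
\[
\mc E(f_\gamma)=O(\gamma^{-d/2})\quad\text{if }s>2,\qquad\qquad \mc E(f_\gamma)=o(\gamma^{-d/2})\quad\text{if }s=2,
\]
as $\gamma\to\infty$ with the sample fixed.
\end{proposition}

In both cases $\gamma^{pd/(kp-d)}\mc E(f_\gamma)\to0$ almost surely. So for any $n$ and $C>0$, the probability that all $\gamma$-ANM interpolants obey the bound in (a) tends to zero as $\gamma\to\infty$. Likewise, (b) fails for $\theta>2$ when $s>2$, and for $\theta=2$ when $s=2$ and $p>1$.

\section{Proof overview and supporting results}\label{sec:overview}

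The argument has three steps.
\begin{enumerate}
\item Show that $\mc M\lesssim n^{k/d}$.
\item Divide a fixed cube in $\Omega$ into order $n$ cells. Show that half of them are filled with noisy points, and that on such a cell the derivatives of order $k$ control the whole norm of an interpolant.
\item Show that a function with controlled norm on a cell stays close to a noisy label on a definite fraction of that cell.
\end{enumerate}
The lemmas below are proved in Appendix~\ref{app:lemmas}.

\subsection{The minimum norm}

\begin{lemma}\label{lem:norm}
For each $\delta>0$ there is a constant $C_\delta$ such that $\P(\mc M>C_\delta n^{k/d})\le\delta/n$ for all $n\ge2$.
\end{lemma}

The condition $k<1.5d/p$ has a simple meaning here: it says that $\|z\|^{d-kp}$ is square integrable near the origin.

\subsection{Cells filled with noisy points}

Let $K=C_y\sqrt{\log(4/\rho)}$. Call a pair $(x,y)$ \emph{noisy} if $|y|\le K$ and $\mc R(y;x)\ge\sigma$, and call $x_i$ a \emph{noisy input} if $(x_i,y_i)$ is noisy. By Assumptions~\ref{a:tails}--\ref{a:bayes},
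\begin{equation}\label{eq:noisy}
\P\big((x,y)\text{ is noisy}\mid x\big)\ge\rho/2\quad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem:regret}
The functions $\mc L$ and $\mc R$ are finite and continuous. There is a constant $\eta\in(0,1]$ such that $\mc R(t;x')\ge\sigma/2$ whenever $(x,y)$ is noisy, $x'\in\overline\Omega$, $\|x'-x\|\le\eta$ and $|t-y|\le\eta$.
\end{lemma}

Because noisy labels are bounded, sufficiently many of them control the lower order derivatives of an interpolant.

\begin{lemma}\label{lem:sampling}
There is a constant $m$, a multiple of $3$, with the following property. If $u\in W^{k,p}(Q)$, and each of the $m^d$ equal subcubes of $Q$ contains a point where $|u|\le K$, then $\|u\|_{W^{k,p}(Q)}\lesssim K+[u]_Q$.
\end{lemma}

Accordingly, call a cube \emph{full} if each of its $m^d$ equal subcubes contains a noisy input. Fix a cube $Q_0\subset\Omega$ of diameter at most $\eta$.

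\begin{lemma}\label{lem:cells}
There is a constant $n_0$ such that for $n\ge n_0$ one can divide $Q_0$ into $N\asymp n$ equal cubes, called cells, of which at least half are full with probability at least $1-1/(2n)$.
\end{lemma}

\subsection{The volume near a noisy label}

The last lemma is deterministic. It bounds the volume of the set where $u$ is close to a given value, without requiring that set to contain a ball of comparable volume.

\begin{lemma}\label{lem:volume}
Let $A\ge1$, $\|u\|_{W^{k,p}(Q)}\le A$ and $z\in[\frac13,\frac23]^d$. Put $E=\{x\in Q:|u(x)-u(z)|\le\eta\}$. Then
\begin{enumerate}
\item[(a)] $|E|\gtrsim A^{-d/\theta}$;
\item[(b)] $|E\cup\{x\in Q:|u(x)|\ge T\}|\gtrsim A^{-d/s}$ for each $T\ge1$, with a constant depending also on $T$.
\end{enumerate}
\end{lemma}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be a $\gamma$-ANM interpolant and let $C_1\ge1$ be a sufficiently large constant. Call a cube $P\subset\Omega$ of diameter at most $\eta$ \emph{harmful} if its middle third contains a noisy input and $\|f_P\|_{W^{k,p}(Q)}\le C_1\gamma$.

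Suppose that $P$ is harmful, with noisy input $x_i$ in its middle third. By Lemma~\ref{lem:volume}(a) applied to $f_P$, we have $|f-y_i|\le\eta$ on a subset of $P$ of volume $\gtrsim\gamma^{-d/\theta}|P|$. On that subset the regret is at least $\sigma/2$ by Lemma~\ref{lem:regret}. Since the input density is at least $c_{\mc D}$,
\[
\int_P\mc R(f(x);x)\,d\mu_x(x)\gtrsim\gamma^{-d/\theta}|P|.
\]
If large predictions are penalized, Lemma~\ref{lem:volume}(b) gives the same bound with $s$ in place of $\theta$. Recall also that $\theta=s$ unless $(k,p,d)$ is exceptional, and that the regret is nonnegative. Both parts of the theorem therefore follow once we find harmful cubes with disjoint interiors and total volume $\gtrsim1$. We do so on an event that does not depend on $f$ or $\gamma$.

\medskip
\noindent\emph{Case $n\ge n_0$.} By Lemma~\ref{lem:norm} with $\delta=1/2$ and Lemma~\ref{lem:cells}, with probability at least $1-1/n\ge1-\epsilon$ we have $\mc M\lesssim n^{k/d}$ and at least $N/2$ cells are full. The numbers $[f]_P^p$, as $P$ ranges over the cells, sum to at most $(\gamma\mc M)^p$, so at most $N/4$ of them exceed $4(\gamma\mc M)^p/N$. The cells have side $h\asymp n^{-1/d}$. Hence at least $N/4$ full cells satisfy
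\[
[f_P]_Q^p=h^{kp-d}[f]_P^p\lesssim n^{1-kp/d}\cdot\frac{\gamma^pn^{kp/d}}{n}=\gamma^p.
\]
For these cells Lemma~\ref{lem:sampling} gives $\|f_P\|_{W^{k,p}(Q)}\lesssim\gamma$. Their middle thirds contain noisy inputs because $3$ divides $m$. So they are harmful, and their total volume is at least $|Q_0|/4$.

\medskip
\noindent\emph{Case $n<n_0$.} Here one cube suffices. Since $\mu_x(\Omega)=1$, there is a constant $h\in(0,\eta/\sqrt d\,]$ such that the cube of side $h$ centered at $x\sim\mu_x$ lies in $\Omega$ with probability at least $1/2$. By \eqref{eq:noisy}, except with probability at most $(1-\rho/4)^n$, some noisy input is the center of such a cube $P\subset\Omega$. Apply Lemma~\ref{lem:norm} with the constant
\[
\delta=\min_{1\le j\le n_0}\big(e^{-\rho j/4}-(1-\rho/4)^j\big)>0,
\]
noting that $n\ge\epsilon^{-1}>1$. With probability at least $1-e^{-\rho n/4}\ge1-\epsilon$, the cube $P$ exists and $\mc M\le C_\delta n_0^{k/d}$. As $h$ is a constant, $\|f_P\|_{W^{k,p}(Q)}\lesssim\gamma\mc M\lesssim\gamma$. Thus $P$ is harmful and $|P|\gtrsim1$.
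\end{proof}

\section{Conclusion}

Harmful overfitting in $W^{k,p}$ rests on two facts about the sample: a sum over close pairs has small variance, and noisy points fill many cells of a grid. The rest of the proof takes place on the unit cube. This also explains the dependence on $\gamma$. An interpolant can move away from a noisy label quadratically, however smooth it is, so for general losses smoothness beyond order two does not improve the exponent. It does improve the exponent when the large values produced in this way are themselves penalized.

\appendix

\section{Background on Sobolev spaces}

We cite the following textbook facts, all on the unit cube \citep[Theorems~5.2 and~4.12]{adams}.

\begin{theorem}\label{thm:sobolev}
Let $s=k-d/p>0$. Put $\lambda=s$ if $s<1$, and $\lambda=1/2$ otherwise.
\begin{enumerate}
\item[(i)] $\|u\|_{W^{k,p}(Q)}\lesssim\|u\|_{L^p(Q)}+[u]_Q$ for all $u\in W^{k,p}(Q)$.
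\item[(ii)] $W^{k,p}(Q)$ embeds continuously in the H\"older space $C^{0,\lambda}(Q)$.
\item[(iii)] Let $k\ge3$. Then $W^{k,p}(Q)$ embeds continuously in $W^{2,q}(Q)$ if $p\le q<\infty$ and $2-d/q\le s$. The same holds for $q=\infty$ if $s>2$, or if $s=2$ and $p=1$.
\end{enumerate}
\end{theorem}

By (i) and (ii), there is a constant $C_0$ such that
\begin{equation}\label{eq:holder}
|u(x)-u(x')|\le C_0\big(\|u\|_\infty+[u]_Q\big)\|x-x'\|^\lambda\qquad\text{for }u\in W^{k,p}(Q),\ x,x'\in Q.
\end{equation}

\section{Proofs of Corollary~\ref{cor:convex} and Proposition~\ref{prop:counter}}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $c=\min\{\ell(y\pm1,y):|y|\le K\}>0$. Convexity and $\ell(y,y)=0$ give $\ell(t,y)\ge c|t-y|$ when $|y|\le K$ and $|t-y|\ge1$. Since $\nu_x([-K,K])\ge1/2$ almost surely, we get $\mc L(t;x)\ge c(|t|-K)/2$ for $|t|\ge K+1$, first for almost all $x$ and then for all $x$ by Lemma~\ref{lem:regret}. The continuous function $\mc L(\fB(x);x)$ is bounded on $\overline\Omega$, so large predictions are penalized.

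In the Gaussian model take the squared loss, which satisfies Assumption~\ref{a:growth}. Assumptions~\ref{a:cond} and~\ref{a:tails} hold because $g$ and $\varsigma$ are continuous and bounded on $\overline\Omega$. We have $\fB=g$ and $\mc R(t;x)=(t-g(x))^2$. Hence Assumption~\ref{a:noise} holds with $\sigma=\min\varsigma^2$ and $\rho=1/4<\P(|\xi|\ge1)$, and $\mc E(f)=\|f-g\|_{L^2(\mu_x)}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $x$ be uniform on the unit ball $\Omega$, and let $y$ be uniform on $\{1,2\}$ and independent of $x$. Take
\[
\ell(t,y)=w(t)\min(|t-y|,1),
\]
where $w=4$ on $(-\infty,3]$, $w=1$ on $[4,\infty)$, and $w$ is affine on $[3,4]$. Then $\mc L(t;x)\in[2,4]$ for $t\le3$, and $\mc L(t;x)=w(t)$ for $t\ge3$. All six assumptions hold, with $\sigma=\rho=1$ and any $\fB\in C_c^\infty(\R^d)$ equal to $4$ on $\overline\Omega$. Moreover
\begin{equation}\label{eq:counter}
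\mc E(f)\le3\mu_x(\{f<4\}).
\end{equation}

If $s>2$, let $\omega(x)=\|x\|^2$. If $s=2$, let $\omega$ be smooth and positive away from $0$, with $\omega(0)=0$ and $\omega(x)=\|x\|^2\log\log(1/\|x\|)$ near $0$. In the second case $p>1$ and $k=2+d/p\ge3$. In every nonzero term of the Leibniz formula for a derivative of order $k$, some derivative falls on the iterated logarithm. These derivatives of $\omega$ are therefore $O(\|x\|^{-d/p}/\log(1/\|x\|))$, which is in $L^p$ near $0$ because $p>1$. Derivatives of lower order are $O(\|x\|^{1-d/p}\log\log(1/\|x\|))$ and also lie in $L^p$. They are weak derivatives because $d\ge2$ and $\omega$ is smooth along every line missing $0$. So in both cases $\omega\in W^{k,p}_{\mathrm{loc}}(\R^d)$.

Fix a sample with distinct inputs and put $g(x)=\fB(x)\prod_i\omega(x-x_i)$. This function lies in $W^{k,p}(\R^d)$, vanishes at the inputs, and is positive elsewhere on $\overline\Omega$. Near $x_i$ it is comparable to $\omega(x-x_i)$. Thus, as $\tau\to0$, the probability $\mu_x(\{g\le\tau\})$ is $O(\tau^{d/2})$ if $s>2$ and $o(\tau^{d/2})$ if $s=2$.

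The labels are nonzero, so $\mc M>0$ by Theorem~\ref{thm:sobolev}(ii). Fix any interpolant $F$ and, for large $\gamma$, set
\[
f_\gamma=F+b_\gamma g,\qquad b_\gamma=\frac{\gamma\mc M-\|F\|_{W^{k,p}}}{\|g\|_{W^{k,p}}}>0.
\]
Then $f_\gamma$ is a $\gamma$-ANM interpolant and $\{f_\gamma<4\}\subset\{g\le(4+\|F\|_\infty)/b_\gamma\}$. Since $b_\gamma$ grows linearly in $\gamma$, the claim follows from \eqref{eq:counter}.
\end{proof}

\section{Proofs from Section~\ref{sec:overview}}\label{app:lemmas}

\subsection{The minimum norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Put $\beta=kp-d\in(0,d/2)$, $h=n^{-1/d}$ and $r_i=\min(h,\min_{j\ne i}\|x_i-x_j\|)$. Almost surely $0<r_i\le1$. The balls $B(x_i,r_i/2)$ are disjoint, since $r_i/2+r_j/2\le\|x_i-x_j\|$. Fix $\psi\in C_c^\infty(B(0,1/2))$ with $\psi(0)=1$. Then $\sum_iy_i\psi((x-x_i)/r_i)$ is an interpolant whose terms have disjoint supports, so scaling gives $\mc M^p\lesssim\sum_i|y_i|^pr_i^{-\beta}$.

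Let $\phi(z)=\|z\|^{-\beta}\mathbf 1\{\|z\|<1\}$, which is in $L^1\cap L^2$ because $2\beta<d$. Bounding a maximum by a sum, we have $(h/r_i)^\beta\le1+\sum_{j\ne i}\phi((x_i-x_j)/h)$. Therefore
\[
\mc M^p\lesssim h^{-\beta}S,\qquad S=\sum_{i\ne j}W_{ij},\qquad W_{ij}=|y_i|^p\Big(\frac1{n-1}+\phi\Big(\frac{x_i-x_j}h\Big)\Big).
\]
The input density is bounded, $\E[|y_i|^{2p}\mid x_i]\lesssim1$ by Assumption~\ref{a:tails}, and $h^d=1/n$. Integrating $\phi$ and $\phi^2$ gives
\[
\E[W_{ij}\mid x_i,y_i]\lesssim\frac{|y_i|^p}n,\qquad\E[W_{ij}\mid x_j,y_j]\lesssim\frac1n,\qquad\E W_{ij}^2\lesssim\frac1n.
\]
In particular $\E S\lesssim n$. Now expand $\Var S$ as a sum of covariances. Terms with no common index are independent. There are $O(n^3)$ pairs of terms with exactly one common index. Such terms are independent given the shared sample, so their product has mean $\lesssim n^{-2}$. There are $O(n^2)$ pairs with two common indices, and their product has mean $\lesssim n^{-1}$ by Cauchy--Schwarz. As all terms are nonnegative, $\Var S\lesssim n$.

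By Chebyshev's inequality, $\P(S>\E S+tn)\lesssim1/(t^2n)$. This probability is at most $\delta/n$ for a large enough $t$ depending on $\delta$. Outside this event, $\mc M^p\lesssim(1+t)h^{-\beta}n=(1+t)n^{kp/d}$.
\end{proof}

\subsection{Cells filled with noisy points}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Fix $\tau>0$. By Assumptions~\ref{a:density} and~\ref{a:tails}, the function $x\mapsto\int e^{\tau|y|}\,d\nu_x(y)$ is bounded on a dense subset of $\overline\Omega$. It is lower semicontinuous by Assumption~\ref{a:cond}, so it is bounded on all of $\overline\Omega$.

Let $(t_j,z_j)\to(t,z)$ in $\R\times\overline\Omega$, and let $Y_j\sim\nu_{z_j}$ and $Y\sim\nu_z$. Then $\ell(t_j,Y_j)\to\ell(t,Y)$ in distribution. These variables are bounded in $L^2$ by Assumption~\ref{a:growth} and the previous paragraph, so their means are finite and converge. Thus $\mc L$ is continuous. Since $\fB$ is continuous, so is $\mc R$. Uniform continuity of $\mc R$ on $[-K-1,K+1]\times\overline\Omega$ now provides $\eta$.
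\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Choose a multiple $m$ of $3$ with $C_0(\sqrt d/m)^\lambda\le1/2$. Every point of $Q$ is within $\sqrt d/m$ of a point where $|u|\le K$, so \eqref{eq:holder} gives $\|u\|_\infty\le K+\frac12(\|u\|_\infty+[u]_Q)$. Hence $\|u\|_\infty\le2K+[u]_Q$, and Theorem~\ref{thm:sobolev}(i) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $\kappa=c_{\mc D}\rho|Q_0|/(4m^d)$ and $N=\lfloor(\kappa n/2)^{1/d}/m\rfloor^d$. For large $n$ we have $N\asymp n$, and the cells have $m^dN\le\kappa n/2$ subcubes in total. If fewer than half of the cells are full, then some union of subcubes of volume at least $|Q_0|/(2m^d)$ contains no noisy input. For a fixed such union this has probability at most $(1-\kappa)^n$, by \eqref{eq:noisy} and Assumption~\ref{a:density}. There are at most $2^{\kappa n/2}$ unions, so the failure probability is at most $e^{-\kappa n/2}$. This is at most $1/(2n)$ for large $n$.
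\end{proof}

\subsection{The volume near a noisy label}

\begin{proof}[Proof of Lemma~\ref{lem:volume}(a)]
If $s<1$, then $\theta=s$, and by Theorem~\ref{thm:sobolev}(ii) the set $E$ contains a ball about $z$ of radius $\gtrsim A^{-1/s}$. So assume $s\ge1$. Then $\theta\in[1,2]$, $d>2p$ and $k>3$.

\emph{Smoothing.} Fix $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[\frac16,\frac56]^d$, and let $g=4\chi u/\eta$. With $q=d/(2-\theta)\in[d,\infty]$, Theorem~\ref{thm:sobolev}(iii) gives $\|g\|_{W^{2,q}(\R^d)}\lesssim A$. Let $g_\tau$ be the convolution of $g$ with the heat kernel $(4\pi\tau)^{-d/2}e^{-\|x\|^2/4\tau}$. For the exponent $q'$ conjugate to $q$, this kernel has $L^{q'}$ norm $\lesssim\tau^{-d/(2q)}=\tau^{\theta/2-1}$. H\"older's inequality and the heat equation give
\[
\|\nabla g_\tau\|_\infty+\|D^2g_\tau\|_\infty\lesssim A\tau^{\theta/2-1},\qquad
\|g_\tau-g\|_\infty\le\int_0^\tau\|\Delta g_t\|_\infty\,dt\lesssim A\tau^{\theta/2},
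\]
where the Hessian carries the operator norm. Take $r=cA^{-1/\theta}$ with a small enough constant $c\le1/10$. Then $v=g_{r^2}$ satisfies
\[
\|v-g\|_\infty\le1,\qquad\|\nabla v\|_\infty\le\frac1{10r^2},\qquad\|D^2v\|_\infty\le\frac1{r^2}.
\]

\emph{Slicing.} Write $\nabla v(z)=ae$ with $a\ge0$ and $\|e\|=1$, and put $R=\max(r,ar^2)\le1/10$. Consider
\[
V(t,\xi)=v(z+te+\xi)-v(z)\qquad\text{on the cylinder}\quad|t|\le R,\quad\xi\perp e,\quad\|\xi\|\le R.
\]
The points $z+te+\xi$ lie within $\sqrt2/10<1/6$ of $z$, where $\chi=1$. Those with $|V|\le2$ satisfy $|g-g(z)|\le4$, and so belong to $E$. By Taylor's theorem and the choice of $R$,
\[
|V(t,\xi)-at|\le\frac{R^2}{r^2}\le1+aR,\qquad|\partial_tV(t,\xi)|\le a+\frac{\sqrt2R}{r^2}\le\frac{3R}{r^2}.
\]
Fix $\xi$. The first bound gives $V(-R,\xi)\le1$ and $V(R,\xi)\ge-1$, so by continuity $|V(t,\xi)|\le1$ for some $t\in[-R,R]$. By the second bound, $|V(\cdot,\xi)|\le2$ on a subinterval of $[-R,R]$ of length $r^2/(3R)\le R$. Integrating over $\xi$ and using $d\ge2$ and $R\ge r$, we obtain
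\[
|E|\gtrsim R^{d-1}\cdot\frac{r^2}R\ge r^d\gtrsim A^{-d/\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}(b)]
Choose a cube $P\subset Q$ of side $A^{-1/s}$ containing $z$, and let $z'\in Q$ correspond to $z$ under the rescaling of $P$. Then $[u_P]_Q=A^{-1}[u]_P\le1$. With $M=\max_Q|u_P|$, inequality \eqref{eq:holder} gives
\[
|u_P(x)-u_P(x')|\le C_0(M+1)\|x-x'\|^\lambda.
\]
If $M\le2T$, then $|u_P-u(z)|\le\eta$ at all points of $Q$ within a constant distance of $z'$. If $M>2T$, then $M+1\le2M$, so $|u_P|\ge M/2\ge T$ at all points of $Q$ within a constant distance of a maximizer of $|u_P|$. In either case these points form a set of volume $\gtrsim1$. Scaling back multiplies the volume by $|P|=A^{-d/s}$.
\end{proof}

\end{document}
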